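\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bv}{{\bf v}}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{A Short Proof of the Two-Switch Theorem for Scalar
Minimum-Information Kalman-Bucy Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the choice of a bounded, time-varying channel gain that minimizes
a weighted sum of estimation error and mutual information in Kalman-Bucy
filtering. For a stable scalar source with positive initial variance and a
finite horizon, Tanaka, Zinage, Ugrinovskii and Skoglund showed that the
optimal squared gain is piecewise constant, switches at most twice, and takes
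at most one value strictly between its bounds. Their argument examines three
phase portraits and eleven subcases. We give a short, self-contained proof of
the same theorem. After multiplication by an integrating factor, the
switching function rises when the error variance is below a fixed level and
falls when it is above. Rolle's theorem then limits the number of switches.
The proof does not use stability of the source. In the same scalar setting,
a separate argument shows that the optimal squared gain is unique up to a
null set.
\end{abstract}

\begin{IEEEkeywords}
Kalman filters, Optimal control, Bang-bang control, Singular arcs,
Mutual information.
\end{IEEEkeywords}

\section{Introduction}

This paper concerns a scalar Gauss-Markov source that is observed through a
Gaussian channel and estimated by a Kalman-Bucy filter. The designer may vary
the channel gain over a finite time interval, subject to an upper bound.
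Raising the gain improves the estimate but sends more information through the
channel, and the goal is to minimize a weighted sum of the mean-square error
(MSE) and the mutual information. Through Duncan's formula \cite{duncan},
this becomes a deterministic control problem for a Riccati equation.

Tanaka, Zinage, Ugrinovskii and Skoglund \cite[Theorem~4]{tzus} proved that,
for a stable source with positive initial variance, the optimal control is
piecewise constant with at most two discontinuities.\footnote{Theorem and
section numbers of \cite{tzus}, and our description of its proof, refer to
the arXiv version.} The case of a unit gain bound appeared earlier in
\cite{ztu}. These two papers contain the only proofs we know, and they take
the same route. After invoking the theorems of Filippov and Pontryagin, they
integrate the canonical equations in closed form, locate the stationary
points, and study how the flow meets the switching surface. They then follow
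the trajectories through three phase portraits, divided into eleven subcases.
That analysis also yields equations for the switching times, which are not
part of the theorem and which we do not rederive.

Our starting point is the derivative of the product of the state and the
costate. It is computed in \cite[Section~IV-A]{tzus}, where it is evaluated
on the switching surface to find the direction of crossing. We observe that,
along the whole trajectory, the same formula is a \emph{linear} differential
equation for the switching function, with a forcing term whose sign depends
only on the state. This makes the phase portraits unnecessary.

The general techniques we use are classical. Counting switches by integrating
factors and Rolle's theorem is familiar from linear time-optimal control
\cite{pontryagin}. The weak compactness argument for existence is standard
\cite{leemarkus}, and deriving the minimum principle from a formula for the
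increment of the cost goes back to Rozonoer \cite{rozonoer}. Our uniqueness
proof is a verification argument of Krotov's type \cite{krotov}. The
distinguished level of the variance resembles the stationary level in the
theory of most rapid approach paths \cite{spence,sethi}. That theory generally
requires the level to be sustainable by an admissible control \cite{sethi},
which need not hold here. No result from these works is used in our proofs.

\subsection{Contribution of this paper}
For a scalar source, a finite horizon and a positive initial variance, we
contribute the following.
\begin{enumerate}
\item We prove \cite[Theorem~4]{tzus} in full, without its assumption that
the source is stable (Theorem~\ref{thm:main}). The bound on the number of
switches follows from one identity and two applications of Rolle's theorem.
Existence and the necessary conditions are proved directly, so the theorems
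of Filippov and Pontryagin are not needed either.
\item We show that the necessary conditions are sufficient and that the
optimal control is unique (Proposition~\ref{prop:unique}). This is a
supplement and plays no role in the proof of Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Notation}
Random processes are written in bold. Time appears as a subscript and is
often omitted. Integrals without limits are over $[t_0,t_1]$. Solutions of
differential equations are absolutely continuous and satisfy them almost
everywhere (a.e.). Controls that agree a.e.\ are identified.

\section{Problem formulation}

\subsection{System description}
Fix $a\in\mathbb{R}$, $x_0>0$, $\gamma>0$ and $t_0<t_1$. The source and the
channel output are
\[
d\bx_t=a\bx_t\,dt+d\bw_t,\qquad d\by_t=C_t\bx_t\,dt+d\bv_t,
\]
where $\bx_{t_0}\sim\mathcal{N}(0,x_0)$ and the standard Wiener processes
$\bw,\bv$ are mutually independent. The control is the squared gain
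$u_t=C_t^2$. It ranges over the set $\U$ of measurable functions from
$[t_0,t_1]$ to $[0,\gamma]$. The state is the error variance $x_t$ of the
Kalman-Bucy filter, which obeys
\begin{equation}
\label{eq:state}
\dot x=2ax-ux^2+1,\qquad x_{t_0}=x_0 .
\end{equation}
As long as $x$ is positive,
\[
\dot x\le 2|a|x+1,\qquad
\frac{d}{dt}\frac1x\le \frac{2|a|}{x}+\gamma .
\]
By Gronwall's inequality, $x$ and $1/x$ are bounded uniformly in $u\in\U$.
Hence all states exist on $[t_0,t_1]$, stay in a common compact subset of
$(0,\infty)$, and share a Lipschitz constant.

\subsection{Problem setup}
The integrated MSE is $\int x\,dt$, and the mutual information is
$\frac12\int ux\,dt$ \cite{duncan,tzus}. Giving the latter a weight
$2\alpha>0$ leads to the problem
\begin{equation}
\label{eq:problem}
\min_{u\in\U}\; J(u)\triangleq\int(1+\alpha u)\,x\,dt
\quad\text{subject to \eqref{eq:state}}.
\end{equation}
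Both \cite[Theorem~4]{tzus} and our results are statements about the
deterministic problem \eqref{eq:problem}. The filtering model serves only to
motivate it.

\section{Optimality condition}

\subsection{Existence of optimal control}
\begin{lemma}
\label{lem:exist}
Problem \eqref{eq:problem} has a minimizer.
\end{lemma}
\begin{proof}
Take a minimizing sequence $u^k$ with states $x^k$. The set $\U$ is closed,
bounded and convex in $L^2$, hence weakly compact. By this fact and the
Arzel\`a-Ascoli theorem, along a subsequence $u^k\to u\in\U$ weakly and
$x^k\to x$ uniformly. Then $u^kx^k\to ux$ and $u^k(x^k)^2\to ux^2$ weakly.
Passing to the limit in the integral form of \eqref{eq:state} and in the
cost shows that $x$ is the state of $u$ and that $J(u)=\inf J$.
\end{proof}

\subsection{Minimum principle}
Given a control $u$ with state $x$, define the costate $p$ by
\begin{equation}
\label{eq:costate}
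\dot p=2(ux-a)p-1-\alpha u,\qquad p_{t_1}=0 .
\end{equation}
Equations \eqref{eq:state} and \eqref{eq:costate} are the canonical equations
of \cite{tzus}.

\begin{lemma}
\label{lem:pmp}
Every optimal control satisfies, for almost every $t$,
\begin{equation}
\label{eq:rule}
u_t=\begin{cases}
0 & \text{if } x_tp_t<\alpha,\\
\gamma & \text{if } x_tp_t>\alpha.
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Let $u$ be optimal and let $v\in\U$ have state $z$. The difference
$\delta=z-x$ satisfies
\[
\dot\delta=\big(2a-u(x+z)\big)\delta-(v-u)z^2,\qquad \delta_{t_0}=0 .
\]
Define $r$ by
\[
\dot r=\big(u(x+z)-2a\big)r-1-\alpha u,\qquad r_{t_1}=0 .
\]
The product $r\delta$ vanishes at both endpoints and has derivative
$-(1+\alpha u)\delta-(v-u)z^2r$. Therefore
\begin{align*}
0\le J(v)-J(u)&=\int\big[(1+\alpha u)\delta+\alpha(v-u)z\big]dt\\
&=\int(v-u)\,z\,(\alpha-zr)\,dt .
\end{align*}
Let $\bar u$ equal $\gamma$ where $xp>\alpha$ and $0$ elsewhere, and take
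$v=u+\epsilon(\bar u-u)$. As $\epsilon\downarrow0$, Gronwall's inequality
gives $z\to x$ and then $r\to p$, uniformly. Dividing by $\epsilon$, we get
\[
\int(\bar u-u)\,x\,(\alpha-xp)\,dt\ge0 .
\]
The integrand is nonpositive, so it vanishes a.e. This is \eqref{eq:rule}.
\end{proof}

\section{Optimal solution: At most two switches}

We now state the main result. For $a<0$ it is \cite[Theorem~4]{tzus}. Put
\[
u^\star\triangleq 2a/\sqrt{\alpha}+1/\alpha .
\]

\begin{theorem}
\label{thm:main}
Let $a\in\mathbb{R}$, let $x_0,\alpha,\gamma>0$, and let $t_0<t_1$. Problem
\eqref{eq:problem} has an optimal control. Every optimal control satisfies
\eqref{eq:state}, \eqref{eq:costate} and \eqref{eq:rule} and, after a change
on a null set, is piecewise constant with at most two discontinuities. Its
values belong to $\{0,u^\star,\gamma\}$ if $0\le u^\star\le\gamma$, and to
$\{0,\gamma\}$ otherwise.
\end{theorem}
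\begin{proof}
Lemmas~\ref{lem:exist} and~\ref{lem:pmp} give existence and the necessary
conditions. Sections~\ref{sec:switch} and~\ref{sec:count} show that any
control satisfying these conditions has the stated form.
\end{proof}

\subsection{Switching function}
\label{sec:switch}
Let $q=xp-\alpha$. By \eqref{eq:state} and \eqref{eq:costate}, and then by
substituting $p=(q+\alpha)/x$,
\begin{equation}
\label{eq:q}
\dot q=p-x+uxq=\Big(\frac1x+ux\Big)q+\frac{\alpha-x^2}{x}.
\end{equation}
Set $\phi=\rho q$, where
$\rho_t=\exp\big(-\int_{t_0}^t(1/x+ux)\,ds\big)>0$. Then
\begin{equation}
\label{eq:key}
\boxed{\;\dot\phi=\frac{\rho}{x}\,(\alpha-x^2).\;}
\end{equation}
The right-hand side is continuous. Thus $\phi$ is continuously
differentiable, and $\dot\phi$ has the sign of $\sqrt\alpha-x$ at every time.
By \eqref{eq:rule}, we may take $u=\gamma$ wherever $\phi>0$ and $u=0$
wherever $\phi<0$. It remains to describe the closed set
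\[
Z=\{t\in[t_0,t_1]:\phi_t=0\}.
\]
For this purpose, write \eqref{eq:state} as
\begin{equation}
\label{eq:h}
\dot x=x^2\big(h(x)-u\big),\qquad h(x)=\frac{2a}{x}+\frac1{x^2},
\end{equation}
and note that $h(\sqrt\alpha)=u^\star$.

\subsection{Counting the switches}
\label{sec:count}

\subsubsection{Case $u^\star\notin[0,\gamma]$}
For $x$ near $\sqrt\alpha$, the factor $h(x)-u$ in \eqref{eq:h} has one and
the same strict sign for all $u\in[0,\gamma]$. So every visit of the state to
$\sqrt\alpha$ is an isolated crossing, always in the same direction. Two
consecutive crossings cannot have the same direction, so there is at most one
visit. By \eqref{eq:key}, $\dot\phi$ has at most one zero. By Rolle's theorem,
$Z$ has at most two points. Setting $u=0$ on $Z$, we obtain a control with
values in $\{0,\gamma\}$ that can jump only at these points.

\subsubsection{Case $u^\star\in[0,\gamma]$}
We claim that $Z$ is an interval, possibly empty or a single point. If not,
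there are $b<c$ in $Z$ with $\phi\ne0$ on $(b,c)$. Rolle's theorem and
\eqref{eq:key} give $\tau\in(b,c)$ with $x_\tau=\sqrt\alpha$. On $(b,c)$ the
control is constant, so $x$ solves a smooth autonomous scalar equation. Hence
$\dot x$ has throughout $(b,c)$ the sign of
$\dot x_\tau=\alpha(u^\star-u)$, the value zero included.
\begin{itemize}
\item If $\phi>0$ on $(b,c)$, then $u=\gamma\ge u^\star$. Thus
$x\le\sqrt\alpha$ on $[\tau,c]$, and \eqref{eq:key} gives
$\phi_c\ge\phi_\tau>0$.
\item If $\phi<0$ on $(b,c)$, then $u=0\le u^\star$. Thus
$x\ge\sqrt\alpha$ on $[\tau,c]$, and \eqref{eq:key} gives
$\phi_c\le\phi_\tau<0$.
\end{itemize}
Both conclusions contradict $\phi_c=0$, which proves the claim.

In the interior of $Z$ we have $\dot\phi=0$. There $x=\sqrt\alpha$ by
\eqref{eq:key}, and so $u=u^\star$ a.e.\ by \eqref{eq:h}. Setting $u=u^\star$
on all of $Z$, we obtain a control with values in $\{0,u^\star,\gamma\}$ that
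can jump only at the endpoints of $Z$. This completes the proof of
Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}
The order of the values can be read off as well. Since $q_{t_1}=-\alpha$, the
control always ends with $0$. If $u^\star<0$, the state can only cross
$\sqrt\alpha$ downward, so $\phi$ falls and then rises, and the order is
$(\gamma,0)$. If $0\le u^\star\le\gamma$, the order is $(0,u^\star,0)$ or
$(\gamma,u^\star,0)$. If $u^\star>\gamma$, then $\phi$ rises and then falls,
and the order is $(0,\gamma,0)$. In each case some phases may be absent. For
$a<0$ these are Cases A, B and C of \cite{tzus}.
\end{remark}

\section{Uniqueness of the optimal solution}

Theorem~\ref{thm:main} applies to every optimal control. The next result
shows that there is only one, and that solving the necessary conditions
finds it.

\begin{proposition}
\label{prop:unique}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $u\in\U$
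satisfies \eqref{eq:state}, \eqref{eq:costate} and \eqref{eq:rule}. Then
$J(v)>J(u)$ for every $v\in\U$ that is not a.e.\ equal to $u$.
\end{proposition}
\begin{proof}
Variation of constants in \eqref{eq:costate} gives $p\ge0$. Let $m=xq$. By
\eqref{eq:state} and \eqref{eq:q},
\begin{equation}
\label{eq:m}
\dot m=2(a+1/x)m+\alpha-x^2 .
\end{equation}
For $z>0$ define
\[
W(t,z)=\big(\alpha+\min\{q_t,0\}\big)\log z-\frac{\max\{m_t,0\}}{z}.
\]
Since $q_{t_1}=-\alpha$, we have $W(t_1,\cdot)=0$. If $v\in\U$ has state $z$,
then $t\mapsto W(t,z_t)$ is Lipschitz, and so
$J(v)=W(t_0,x_0)+\int G^v dt$ with
\[
G^v=(1+\alpha v)z+\frac{d}{dt}W(t,z_t).
\]
We compute $G^v$ a.e., using $\dot z/z=2a+1/z-vz$ and the fact that a
Lipschitz function has zero derivative a.e.\ on its zero set.

Where $q\le0$, we have $uq=0$, so $\dot q=p-x$ by \eqref{eq:q}. Hence
\[
G^v=z+(p-x)\log z+xp\,(2a+1/z)-qvz .
\]
With $\psi(s)=s-1-\log s\ge0$, this yields
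\begin{equation}
\label{eq:gap1}
G^v-G^u=x\,\psi(z/x)+p\,\psi(x/z)+|q|vz .
\end{equation}
Where $q>0$, we have $u=\gamma$ and $m>0$, and \eqref{eq:m} gives
\[
G^v=z+2a\alpha+\frac{x^2-2m/x}{z}+\frac{m}{z^2}-mv .
\]
Consequently
\begin{equation}
\label{eq:gap2}
G^v-G^u=\frac{(z-x)^2}{z}+m\Big(\frac1z-\frac1x\Big)^2+m(\gamma-v).
\end{equation}
Every term on the right of \eqref{eq:gap1} and \eqref{eq:gap2} is
nonnegative, and in each formula the first term is positive unless $z=x$.
Thus $J(v)\ge J(u)$, and equality forces $z\equiv x$. In that event
\eqref{eq:state} gives $v=u$ a.e.
\end{proof}

\section{Future work}
We have shown that the two-switch theorem for scalar sources follows from the
identity \eqref{eq:key} and Rolle's theorem. Two questions about vector
sources, both raised in \cite{tzus}, lie outside this paper.
\begin{enumerate}
\item What is the structure of the optimal time-varying gain? Our count of
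the switches relies on the ordering of the real line and does not carry over
directly to matrices.
\item Is the semidefinite relaxation of the time-invariant problem exact?
Our finite-horizon argument does not address this.
\end{enumerate}

\end{document}
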